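# Dynamic Networks Cost a Logarithmic Factor in Communication: A Lower Bound for Decentralized Averaging That Is Tight for Long Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the D-(DP)²SGD algorithm of Yuan et al., each node knows its current degree and broadcasts one message to all its neighbors. The algorithm is reported to converge as fast in dynamic networks as in static ones. We show that, once bits are counted, no algorithm in this model has that property at high accuracy. We construct a random network that is a ring in every round. On it, averaging $n$ vectors in $[-1,1]^d$ to mean squared error $\delta\le(6n)^{-3}$ per coordinate requires $\Omega(d\log(1/\delta)\log n)$ bits per node, a factor $\log n$ more than on a static ring. The bound holds for nonlinear and randomized protocols that know the entire past topology, and it extends to minimizing smooth convex losses with bounded gradients. If at most $k\le n$ links disappear per round, the factor becomes $\log(k+2)$. We prove that this is optimal over all connected dynamic networks, provided that messages are polynomially long and vectors are exponentially long in $n$. In that regime the factor vanishes if nodes learn their neighbors, rather than their degree, before sending.

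## 1. Introduction

Decentralized learning lets $n$ nodes, each with a local loss $f_i$, solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

by exchanging messages with their neighbors. Its basic communication task is to average one vector per node.

Yuan et al. [1] study (1) in networks that stay connected but may change in every round. In their algorithm, a node adds Laplace noise to its variable, broadcasts the result along with its degree, and averages what it receives. They conclude that the convergence rate of D-PSGD [2] in static networks is retained. They also compare dynamic networks of expected degree two with a static ring experimentally. Their rate counts iterations, each of which transmits a full vector.

How far can this equivalence be pushed if we count bits and allow any algorithm? Cut arguments suggest that nothing is lost, since a dynamic ring offers at least as much capacity across every cut as the narrowest cut of a static ring. For disseminating data with long messages, network coding confirms this [3].

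We show that averaging behaves differently. A node that does not know who will hear it cannot tell which partial sum to send. We construct a dynamic ring in which this uncertainty occurs at $\log n$ scales, and we prove that no coding can serve all scales at once. We then give a matching protocol for long vectors. Together, the two results show that the price of dynamics is the logarithm of the number of links that may disappear in one round.

The lower bound is nonasymptotic. The upper bound has an additive term of $2^{O(n)}$ rounds and uses unrestricted local computation, so its purpose is to show that the lower bound cannot be raised. Neither result concerns the $O(1/\sqrt{Kn})$ term in the iteration count.

Section 2 reviews earlier work, and Section 3 gives the model and the hard network. Sections 4, 5, and 6 contain the protocol, the results, and the proofs. Section 7 compares dynamic and static rings, and Section 8 concludes.

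## 2. Related Work

*2.1. Lower Bounds for Decentralized Learning.* Kovalev et al. [4] and Huang and Yuan [5] bound the number of rounds needed in time-varying networks. Their messages are full vectors, and their bounds come from the time that information takes to cross the network. Bit lower bounds for distributed optimization [6, 7] do not depend on a changing topology. The same holds for information-theoretic bounds on function computation [8, 9] and for the recent study of the all-reduce rate by Zhou and Sun [10].

*2.2. Communication in Dynamic Networks.* Our model is essentially that of Kuhn, Lynch, and Oshman [11]. Their superlinear lower bounds for dissemination, and those of Dutta et al. [12], apply to protocols that forward tokens without coding. The closest work is by Haeupler and Karger [3], who showed that coding defeats such bounds. With long messages, their algorithm disseminates data at the static rate, up to a constant. It computes an average by delivering all $n$ inputs, which costs a factor $n$. We know of no earlier unbounded gap in bits per coordinate between static and always-connected dynamic networks that holds for unrestricted protocols.

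Several ingredients are borrowed. Lemma 9 is the standard comparison between internal and external information [13]. Lemma 10 averages over outcomes that the sender cannot distinguish, as in converses for broadcast channels with delayed channel knowledge [14]. The protocol uses backpressure [15, 16], selects receivers after the transmission [17], and combines a quadratic potential with the minimax theorem in the manner of Blackwell [18].

## 3. System Model and Problem Description

The node set is $V=\{1,\dots,n\}$, with $n\ge3$. In round $t=1,\dots,K$, the topology is a connected undirected graph $\mathcal G_t=(V,\mathcal E_t)$. We write $N_{\mathcal G}[i]$ for node $i$ together with its neighbors in $\mathcal G$, and $N_t[i]$ for $N_{\mathcal G_t}[i]$.

In each round, every node chooses one $b$-bit message, and all its neighbors receive it. The choice may depend on the node's identity, input, earlier receptions, and current degree. As in [1], it does not depend on who the current neighbors are. Memory and computation are unrestricted. Logarithms are binary, and $\log^+=\max\{\log,0\}$.

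*Definition 1 (Churn).* A network has churn at most $k$ if $|\mathcal E_{t-1}\setminus\mathcal E_t|\le k$ for all $t$.

*Definition 2 (Accuracy).* Node $i$ holds $X_i\in[-1,1]^d$, and $\bar X=\frac1n\sum_iX_i$. A protocol is $\delta$-accurate at a node if that node's output $\hat X$ satisfies $\mathbb E\|\hat X-\bar X\|^2\le d\delta$.

*Definition 3 (Shuffled ring).* Let $m\ge1$ and $2^m\le n$. Split $V$ into $2^m$ blocks, each of size at least $\lfloor n/2^m\rfloor$ and each with a fixed internal order. Make the blocks the leaves of a complete binary tree. The set of nodes below a tree vertex is a *cluster*. In every round, each internal tree vertex tosses a fresh fair coin to decide which of its two children comes first. This orders $V$, and $\mathcal G_t$ is the ring in that order.

All degrees in the shuffled ring equal two, and its churn is at most $2^m$. For $m=1$ it is static.

For the lower bound we give the nodes additional power. They share a random string $\omega$, independent of the inputs and the network, which includes all their private coins. The network's coins $\Theta_t$ are also announced to everyone at the end of round $t$.

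We use the following result of Haeupler and Karger [3, Corollary 6.2].

**Fact (Indexed broadcast).** *In any connected dynamic network, $n$ indexed tokens of $z$ bits can be delivered deterministically to all nodes in $O(n)$ rounds, using messages of $z+O(n^2\log n)$ bits.*

## 4. Algorithm

The protocol computes the exact sum of $n$ vectors in $(\mathbb Z/2^w\mathbb Z)^d$. Real inputs are rounded first. Every message carries its sender's identity.

Each coordinate in progress has a publicly known *state*. This is a nonempty set $A\subseteq V$ of nodes whose stored values add up to that coordinate's sum. A coordinate enters in state $V$ and is finished when its state is a singleton. If $i\in A$ hands its value to $j$, who adds it to any value it holds, then the state becomes

$$A^{i\to j}=(A\setminus\{i\})\cup\{j\}.$$

Let $q(A)$ be the number of coordinates in state $A$ if $|A|\ge2$, and let $q(A)=0$ for singletons. Put $q^*=\max_Aq(A)$. The *gain* of a move is $q(A)-q(A^{i\to j})$. For a distribution $\nu$ on connected graphs, define

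$$g_i(A,\mathcal G)=\max_{j\in N_{\mathcal G}[i]}\big(q(A)-q(A^{i\to j})\big),\qquad y_i(\nu)=\max_{A\ni i}\ \mathbb E_{\mathcal G\sim\nu}\,g_i(A,\mathcal G).$$

Let $y(\nu)=\sum_iy_i(\nu)$ and $y^*=\min_\nu y(\nu)$. With $C_0\ge1$ the absolute constant of Lemma 12, set

$$J=\Big\lfloor\frac b{4w}\Big\rfloor,\quad \Gamma=2C_0\log\big(2\min\{k,n\}+2\big),\quad R=\Big\lfloor\frac{nJ}{2\Gamma}\Big\rfloor,\quad \Lambda=2n^2J.$$

After one round in which nodes exchange identities, the protocol runs $\lceil d/R\rceil$ frames. A frame has $n$ data rounds followed by $n$ control rounds. Throughout a frame, $q$ denotes the queue lengths at its start.

(i) **Choose lists.** All nodes compute the same lists $A_{i,1},\dots,A_{i,J}$ of states containing $i$, such that

$$\sum_{i,s}g_i(A_{i,s},\mathcal G)\ge Jy^*/2\quad\text{for every connected }\mathcal G. \tag{2}$$

Lemma 13 shows that such lists exist.

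(ii) **Aim.** In data round $t$, node $i$ picks a state $A\ni i$ and a target $j\in N_{t-1}[i]$ that maximize the gain. Ties are broken by a fixed rule.

(iii) **Send.** The message of node $i$ has $J$ *aimed* slots, which request the state from (ii), and $J$ *blind* slots, which request the states in its list. Number all slots of the frame from $1$ to $\Lambda$ in advance. If slot $s$ requests $A$ and $q(A)\ge\Lambda$, it carries the sender's value for the $s$th coordinate in state $A$. Otherwise it is idle. No coordinate is used twice in a frame.

(iv) **Flood the topology.** In the control rounds, the nodes flood their neighbor lists for the data rounds and for the round preceding them. This needs messages of $O(n^3)$ bits.

(v) **Move.** Every node can now reconstruct all choices. The value in a blind slot moves to the member of $N_t[i]$ with the largest gain. The value in an aimed slot moves to its target $j$ if $j\in N_t[i]$, and stays otherwise.

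(vi) **Admit.** Up to $R$ new coordinates enter in state $V$.

After the last frame, all stored values are delivered to all nodes by indexed broadcast.

The schedule depends only on the graphs. If the protocol is run on perturbed variables, it is therefore post-processing and preserves their differential privacy.

## 5. Main Results

**Theorem 4.** *Let the inputs be independent and uniform on $[-1,1]^d$. On the shuffled ring, every $K$-round protocol that is $\delta$-accurate at even one fixed node satisfies*

$$Kb\ \ge\ \frac d8\sum_{i=1}^m\log^+\frac1{36\cdot2^i\,n\delta}. \tag{3}$$

*In particular, $Kb\ge\frac1{24}\,m\,d\log(1/\delta)$ if $\delta\le(6n)^{-3}$.*

*Suppose that each node also receives, before sending in round $t$, any $s$ bits computed from $\Theta_1,\dots,\Theta_t$. Then the same bounds hold with $2^sb$ in place of $b$.*

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for $b\ge Cn^3w$. In every connected dynamic network with churn at most a known $k$, the deterministic protocol of Section 4 gives all nodes the exact sum within*

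$$C\,\frac{dw}b\,\log\big(2+\min\{k,n\}\big)+2^{Cn}$$

*rounds. If nodes learn their current neighbors before sending, the bound holds with $k=0$ in every connected dynamic network.*

**Corollary 6.** *Let $0\le k\le n$ and $\delta\le(6n)^{-3}$. For a sufficiently large absolute constant $C'$, suppose that $b\ge C'n^3\log(1/\delta)$ and $d\ge2^{C'n}b$. The optimal number of rounds for $\delta$-accurate averaging at all nodes, in the worst case over inputs and over connected networks of churn at most $k$, is*

$$\Theta\Big(\frac{d\log(1/\delta)}b\,\log(k+2)\Big).$$

The lower bound also applies to the learning problem and at the privacy noise level of [1].

**Corollary 7.** *The following hold on the shuffled ring.*

*(a) There is a family of convex losses, with 1-Lipschitz gradients of norm at most $3$ and $f(0)-\min f\le1/2$, on which every algorithm that gives a fixed node a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\delta$ obeys (3). This is true even with exact gradients and no privacy constraint.*

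*(b) Let $\varsigma\le1/(72\cdot2^m)$. Suppose a protocol estimates $\bar X$ as accurately as the exact average of the inputs perturbed by independent $\mathrm{Lap}(\varsigma)$ noise. Then $Kb\ge\frac18\,m\,d\log(1/\varsigma)$.*

In (a) it is essential that some node holds the output. If only the average of the local variables had to be good, these instances would need no communication.

## 6. Result Analysis

### 6.1. Lower Bound Analysis

A cluster $C\ne V$ occupies an arc of the ring, so only its first and last nodes have neighbors outside $C$. Let $Y_t(C)$ be the pair of messages sent by these two nodes in round $t$. Write $Y(C)=(Y_t(C))_{t\le K}$ and $\Theta=(\Theta_t)_{t\le K}$, and define

$$W_C=(X_{V\setminus C},\Theta,\omega),\qquad \Phi(C)=H\big(Y(C)\mid W_C\big).$$

Clearly $\Phi(C)\le2Kb$. We show that $\Phi$ grows additively with the height of $C$ in the tree.

**Lemma 8.** *The messages sent outside $C$ in rounds up to and including $t$ are functions of $W_C$ and $Y_{<t}(C)$. The outputs of nodes outside $C$ are functions of $W_C$ and $Y(C)$.*

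*Proof.* Use induction on $t$. Every message that an outside node has received came from another outside node or from an end of $C$, and $\Theta$ determines who heard whom. ∎

In the next two lemmas, $P\ne V$ is a cluster with children $C_1$ and $C_2$. We put $E_t=(Y_t(C_1),Y_t(C_2))$ and $E=(E_t)_{t\le K}$.

**Lemma 9.** $H(E\mid W_P)\ge\Phi(C_1)+\Phi(C_2)$.

*Proof.* By the chain rule,

$$H(E\mid W_P)=\sum_tH\big(Y_t(C_1)\mid E_{<t},W_P\big)+\sum_tH\big(Y_t(C_2)\mid Y_t(C_1),E_{<t},W_P\big).$$

By Lemma 8, the conditioning variables in the first sum are functions of $(Y_{<t}(C_1),W_{C_1})$. Those in the second sum are functions of $(Y_{<t}(C_2),W_{C_2})$. Conditioning on these larger variables can only reduce entropy, and the two sums then become $\Phi(C_1)$ and $\Phi(C_2)$. ∎

The next lemma is where we use that nodes do not know their neighbors.

**Lemma 10.** *Let $Z$ be any random variable such that $(X_V,Z,\omega)$ is independent of $\Theta$. Then*

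$$H\big(Y(P)\mid Z,W_P\big)\ge\tfrac12H(E\mid Z,W_P).$$

*Proof.* Fix $t$, and let $\theta$ be the coin of $P$ in round $t$. Let $F$ consist of $E_{<t}$, $Z$, and all of $W_P$ except $\theta$.

Write $E_t=(L_1,R_1,L_2,R_2)$, where $L_j$ and $R_j$ are the messages of the first and last nodes of $C_j$. According to $\theta$, the pair $Y_t(P)$ equals $(L_1,R_2)$ or $(L_2,R_1)$.

Messages up to round $t$ do not depend on $\Theta_t$ or on later coins. The identities of the ends of $C_1$ and $C_2$ depend only on coins strictly below $P$. Hence $\theta$ is independent of $(E_t,F)$. Since $Y_{<t}(P)$ is a function of $F$,

$$\begin{aligned}H\big(Y_t(P)\mid Y_{<t}(P),Z,W_P\big)&\ge H\big(Y_t(P)\mid F,\theta\big)\\&=\tfrac12H(L_1,R_2\mid F)+\tfrac12H(L_2,R_1\mid F)\\&\ge\tfrac12H(E_t\mid F)=\tfrac12H(E_t\mid E_{<t},Z,W_P).\end{aligned}$$

Summing over $t$ proves the lemma. ∎

*Proof (Proof of Theorem 4).* Write $\Phi(P)=I(Y(P);Z\mid W_P)+H(Y(P)\mid Z,W_P)$. Lemmas 9 and 10 give

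$$\Phi(P)\ \ge\ \frac{\Phi(C_1)+\Phi(C_2)}2+I\big(Y(P);Z\mid W_P\big)-\frac12I(E;Z\mid W_P). \tag{4}$$

Taking $Z$ constant shows that $\Phi(P)$ is at least the mean of its children's values.

Let $C^*$ be the child of the root that does not contain the accurate node, and let $P\subseteq C^*$ be a cluster. Put $\tau^2=n^2\delta$ and

$$Z=\sum_{i\in P}X_i+\xi,$$

where $\xi\sim\mathcal N(0,\tau^2I_d)$ is independent of everything else. Let $h$ denote differential entropy. The entropy power inequality, applied in each coordinate, gives $h(Z)\ge\frac d2\log(4|P|)$.

By Lemma 8, the estimate $n\hat X-\sum_{i\notin P}X_i$ is a function of $(Y(P),W_P)$. Its expected squared distance from $Z$ is at most $2d\tau^2$. Since $Z$ is independent of $W_P$, the Gaussian maximum entropy bound yields

$$I\big(Y(P);Z\mid W_P\big)\ge h(Z)-\frac d2\log(4\pi e\tau^2). \tag{5}$$

If $P$ is not a leaf, we also have

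$$I(E;Z\mid W_P)\le h(Z)-h(\xi)=h(Z)-\frac d2\log(2\pi e\tau^2).$$

Thus the last two terms of (4) add up to at least

$$\frac{h(Z)-h(\xi)}2-\frac d2\ \ge\ \frac d4\log\frac{|P|}{2\pi e\tau^2}.$$

Define $\gamma(P)=\frac d4\log^+\frac{|P|}{18\tau^2}$. Since $2\pi e<18$, every internal cluster $P\subseteq C^*$ satisfies

$$\Phi(P)\ge\frac{\Phi(C_1)+\Phi(C_2)}2+\gamma(P).$$

For a leaf $P$, inequality (5) gives $\Phi(P)\ge\frac d2\log^+\frac{|P|}{\pi e\tau^2}\ge\gamma(P)$.

A cluster at depth $i$ has at least $2^{m-i}\lfloor n/2^m\rfloor\ge n/2^{i+1}$ nodes. Induction from depth $m$ up to depth $1$ gives

$$2Kb\ge\Phi(C^*)\ge\frac d4\sum_{i=1}^m\log^+\frac1{36\cdot2^in\delta},$$

which is (3). If $\delta\le(6n)^{-3}$, then $36\cdot2^in\delta\le36n^2\delta\le\delta^{1/3}$, and the stated special case follows.

Finally, a protocol with $s$ bits of advice can be simulated without advice. Each node broadcasts all $2^s$ messages that it might have sent. The receivers select the correct one once $\Theta_t$ is announced. ∎

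*Remark.* The same recursion covers exact modular sums. Let the inputs be uniform on $(\mathbb Z/2^w\mathbb Z)^d$, and suppose that a fixed node finds their sum with probability at least $3/4$. Take $Z=\sum_{i\in P}X_i$. Fano's inequality gives $I(Y(P);Z\mid W_P)\ge\frac34dw-1$, while $I(E;Z\mid W_P)\le dw$. Hence $Kb\ge m(dw-4)/8$.

### 6.2. Upper Bound Analysis

Fix a distribution $\nu$ on connected graphs. For $Q\subseteq V$, let $\beta(Q)$ be the expected number of nodes outside $Q$ that have a neighbor in $Q$. This function is submodular, because it equals $\mathbb E\big|\bigcup_{i\in Q}N_{\mathcal G}[i]\big|-|Q|$.

We first find a small set of nodes at which many values can be collected.

**Lemma 11.** *If $A\subseteq V$ has size $M\ge128$, there is a nonempty set $S$ with $|S|\le M/4$ such that*

$$|A\cap Q|+1024\,\beta(Q)\ge M/2\quad\text{for all }Q\supseteq S.$$

*Proof.* Let $c(Q)=|A\cap Q|+1024\beta(Q)$ and $r(S)=\min_{Q\supseteq S}c(Q)$. Then $r(\emptyset)=0$ and $r\le c(V)=M$. Choose $S$ to maximize $r(S)-4|S|$, so that $|S|\le M/4$. It suffices to prove $r(S)\ge M/2$.

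By maximality, each node $v$ has a set $Q_v\supseteq S\cup\{v\}$ with $c(Q_v)\le r(S)+4$. If $U\supseteq S$, then $c(U\cap Q_v)\ge r(S)$, and submodularity gives $c(U\cup Q_v)\le c(U)+4$. Therefore

$$c\Big(\bigcup_{v\in T}Q_v\Big)\le r(S)+4|T|\quad\text{for all }T\subseteq V. \tag{6}$$

Let $x$ be a minimum fractional cover of $V$ by the sets $Q_v$, and let $\mu$ be its total weight. Thus $\kappa_i:=\sum_{v:\,i\in Q_v}x_v\ge1$ for every node $i$. Put each $v$ into $T$ independently with probability $1-e^{-x_v}$, and let $U=\bigcup_{v\in T}Q_v$. Then $\mathbb E|T|\le\mu$ and $\mathbb E|A\cap U|\ge(1-1/e)M$. We claim that

$$\mathbb E\,\beta(U)\ge(\mu-4)/256. \tag{7}$$

Fix a connected graph and a rooted spanning tree of it, with parent map $p$. For a nonroot node $i$, let $\lambda_i$ be the weight of the sets that contain $p(i)$ but not $i$. Let $\mathcal I$ be the set of nonroot nodes with $\kappa_i<3$, and put $D=\sum_{i\in\mathcal I}\min\{\lambda_i,1\}$. For $i\in\mathcal I$,

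$$\Pr[i\notin U,\ p(i)\in U]=e^{-\kappa_i}(1-e^{-\lambda_i})\ge\min\{\lambda_i,1\}/32.$$

So the expected boundary of $U$ in this graph is at least $D/32$.

To bound $D$ from below, we build another cover. Let $x^{(i)}$ be the restriction of $x$ to the sets containing $i$, scaled to total weight one. Define

$$x'=\tfrac12x+2x^{(\mathrm{root})}+4\sum_{i\in\mathcal I}\min\{\lambda_i,1\}\,x^{(i)}.$$

The first term covers every node $u$ with $\kappa_u\ge2$. For $\kappa_u<2$, follow the path $u=i_0,i_1,\dots$ toward the root, and put $\sigma_s=\lambda_{i_0}+\dots+\lambda_{i_{s-1}}$. The sets that contain $i_s$ but not $u$ have $x$-weight at most $\sigma_s$. As long as $\sigma_s<1/2$, it follows that $\kappa_{i_s}<3$ and that $x^{(i_s)}$ covers $u$ with weight at least $1/2$.

If the path reaches the root with $\sigma_s<1/2$, the second term of $x'$ covers $u$. Otherwise, take the first $s$ with $\sigma_s\ge1/2$. The nodes $i_0,\dots,i_{s-1}$ lie in $\mathcal I$ and contribute at least $4\cdot\frac12\cdot\frac12=1$ through the third term.

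Thus $x'$ is a cover, and minimality gives $\mu\le\mu/2+2+4D$. Hence $D\ge(\mu-4)/8$, and averaging over the graph proves (7).

Taking expectations in (6) now gives

$$(1-1/e)M+4(\mu-4)\le r(S)+4\mu.$$

Therefore $r(S)\ge(1-1/e)M-16\ge M/2$. ∎

**Lemma 12.** *There is an absolute constant $C_0\ge1$ such that $q(A)\le C_0\,y^*\log|A|$ for every state $A$.*

*Proof.* Let $\nu$ attain $y^*$. Call $\varphi:V\to[0,\infty)$ *admissible* if

$$\mathbb E\Big[\varphi(i)-\min_{j\in N_{\mathcal G}[i]}\varphi(j)\Big]\le y_i(\nu)\quad\text{for all }i.$$

A pointwise maximum of admissible functions is admissible. Node $i$ lies on the boundary of $\{\varphi\le z\}$ exactly when $\min_{j\in N_{\mathcal G}[i]}\varphi(j)\le z<\varphi(i)$. So every admissible $\varphi$ satisfies

$$\int_0^\infty\beta(\{\varphi\le z\})\,dz\le y^*. \tag{8}$$

Fix a nonempty set $S$, a state $B$, and a node $u\in B\setminus S$. Put $B_u=B\setminus\{u\}$ and

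$$\varphi_u(i)=\Big(q(B_u\cup\{i\})-\max_{v\in S\cup B_u}q(B_u\cup\{v\})\Big)^+.$$

This function vanishes on $S\cup B_u$. For $i\notin B_u$, we have $(B_u\cup\{i\})^{i\to j}=B_u\cup\{j\}$. Hence $\varphi_u$ is admissible.

*Eliminating* $u$ means replacing $B$ by the state $B_u\cup\{v\}$ that attains the maximum above. This removes $u$ from $B\setminus S$, adds nothing outside $S$, and lowers $q$ by at most $\varphi_u(u)$.

Suppose that $M=|A|\ge128$. Take $S$ from Lemma 11 and start with $B=A$. While $|B\setminus S|>5M/8$, consider

$$\varphi=\max_{u\in B\setminus S}\varphi_u,\qquad z_0=\min_{u\in B\setminus S}\varphi_u(u).$$

For $0\le z<z_0$, the set $\{\varphi\le z\}$ contains $S$ and avoids $B\setminus S\subseteq A$. It therefore contains fewer than $3M/8$ nodes of $A$, and Lemma 11 gives $\beta(\{\varphi\le z\})\ge M/8192$. By (8), $z_0\le8192y^*/M$. Eliminate a node that attains $z_0$.

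After at most $M$ eliminations, the state has size at most $5M/8+M/4=7M/8$, and $q$ has fallen by at most $8192y^*$.

If $2\le M<128$, let $S$ be a single node of $A$. Connectivity gives $\beta(Q)\ge1$ whenever $\emptyset\ne Q\ne V$, so (8) gives $\varphi_u(u)\le y^*$. At most $127$ eliminations then reach a singleton, where $q=0$.

Applying the first case $O(\log|A|)$ times and the second case once proves the lemma. ∎

**Lemma 13.** *If $J\ge C_1n^3$ for a sufficiently large absolute constant $C_1$, then lists satisfying (2) exist.*

*Proof.* We may assume $q^*>0$. By the minimax theorem, there are distributions $\pi_i$ on states containing $i$ such that

$$\sum_i\mathbb E_{A\sim\pi_i}\,g_i(A,\mathcal G)\ge y^*\quad\text{for every connected }\mathcal G.$$

Draw all entries $A_{i,s}\sim\pi_i$ independently. Each gain lies in $[0,q^*]$, and $q^*\le C_0y^*\log n$ by Lemma 12. By the Chernoff bound, (2) fails for a fixed graph with probability at most $\exp(-J/(8C_0\log n))<2^{-n^2}$. There are fewer than $2^{n^2}$ graphs. ∎

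**Lemma 14.** *If idle slots are counted as though they were used, the total gain in each data round is at least $Jq^*/\Gamma$.*

*Proof.* Let $a_i\ge0$ be the gain that node $i$ aims for. Say that $i$ *fails* if its target is not in $N_t[i]$. At most $k$ edges disappear, so at most $2k$ nodes fail. Let $a$ be the sum of $a_i$ over the nodes that do not fail.

Start from a state with $q(A)=q^*$. Process the nonroot nodes of a rooted spanning tree of $\mathcal G_{t-1}$, children before parents. Whenever the current node belongs to the state and has not failed, move its value to its parent. By the choice in step (ii), this move lowers $q$ by at most $a_i$.

At the end, only the root and failed nodes can remain. Lemma 12 gives

$$q^*\le a+C_0y^*\log\min\{2k+1,n\}\le\Gamma\,(a+y^*/2).$$

The aimed slots gain $Ja$, and the blind slots gain at least $Jy^*/2$. ∎

*Proof (Proof of Theorem 5).* Every move preserves its coordinate's sum, so the output is correct. For $C$ large enough, all messages fit in $b$ bits and Lemma 13 applies.

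Let $\Psi=\sum_Aq(A)^2$. An idle slot loses a gain of at most $\Lambda$. By Lemma 14, the moves executed in one frame therefore gain at least $nJq^*/\Gamma-\Lambda^2$. The absolute changes of all queues add up to at most $2\Lambda+R\le3\Lambda$. So the change of $\Psi$ over a frame is at most

$$2Rq^*-2\Big(\frac{nJq^*}\Gamma-\Lambda^2\Big)+9\Lambda^2\ \le\ -\frac{nJq^*}\Gamma+11\Lambda^2.$$

Thus $\Psi$ can increase only if $q^*<q_0:=44\Gamma n^3J$. It follows that $\Psi\le2^nq_0^2+11\Lambda^2$ at all times. By Cauchy–Schwarz, at most $\sqrt{2^n\Psi}=2^{O(n)}J$ admitted coordinates are unfinished.

The frames take $2n\lceil d/R\rceil=O(d\Gamma/J+n)$ rounds. Afterwards, at most $d+2^{O(n)}J$ values are stored, at publicly known nodes. Group them into $d/J+2^{O(n)}$ tokens, each consisting of at most $J$ values from one node. Indexed broadcast delivers $n$ tokens in $O(n)$ rounds, which gives the stated bound.

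If the current neighbors are known, use $N_t[i]$ in step (ii). Then no node fails, and Lemma 14 holds with $k=0$, using a spanning tree of $\mathcal G_t$. ∎

### 6.3. Consequences

*Proof (Proof of Corollary 6).* For the lower bound, apply Theorem 4 with $m=\lfloor\log k\rfloor$ if $k\ge2$. For $k\le1$, use the static case $m=1$.

For the upper bound, round each input coordinate to a multiple of $\sqrt\delta$. The resulting integer sums are determined by their residues modulo $2^w$, where $w=\lceil\log(8n/\sqrt\delta)\rceil=O(\log(1/\delta))$. Apply Theorem 5. The assumption on $d$ absorbs the additive term. ∎

*Proof (Proof of Corollary 7).* (a) Let $\psi$ be the convex Huber function with $\psi(0)=0$ whose gradient is the projection onto the ball of radius $2$. Put

$$f_i(x)=\psi(x)-\langle X_i,x\rangle/\sqrt d.$$

These losses have the stated properties, and $\nabla f(x)=\nabla\psi(x)-\bar X/\sqrt d$. Hence $\sqrt d\,\nabla\psi(\hat x)$ is a $\delta$-accurate estimate of $\bar X$, and Theorem 4 applies.

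(b) The average of the perturbed inputs has error $\delta=2\varsigma^2/n$ per coordinate. For this $\delta$, every term of the sum in (3) is at least $\log(1/\varsigma)$. ∎

## 7. Dynamic Rings versus Static Rings

On a known static ring with $b\ge w$, the nodes can pipeline partial sums along a path and then pipeline the result back. This takes $O(n+dw/b)$ rounds, with $O(d\log(1/\delta))$ bits sent per node when $\delta\le(6n)^{-3}$. Theorem 4 with $m=\lfloor\log n\rfloor$ therefore separates the two rings by a factor $\Omega(\log n)$ in rounds once $dw/b\ge n$. A churn of $n^{0.01}$ already gives this order.

The same comparison applies to a large batch of vectors when each message has the size of one vector. The static ring completes an average every $O(1)$ rounds, while the shuffled ring needs $\Omega(\log n)$ rounds per average.

The analysis in [1] measures a network by $\rho$, the second largest eigenvalue of $\mathbb E[W^\top W]$. Here $W$ gives weight $1/\max\{\deg i,\deg j\}$ to each edge $ij$, and a smaller $\rho$ means a better network. For large $n$, this parameter ranks the two rings in the opposite order.

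**Proposition 15.** *For $n=2^m\ge8$, the shuffled ring has $1-\rho\ge2/n$. The static ring has $1-\rho\le4\pi^2/n^2$.*

*Proof.* On a ring, $W$ is half the adjacency matrix. In the static case it has the eigenvalue $\cos(2\pi/n)$, which gives the second claim.

For each internal cluster $P$, let $v_P=\mathbf 1_{C_1}-\mathbf 1_{C_2}$. These vectors form an orthogonal basis of $\mathbf 1^\perp$. Exchanging the two subtrees of $P$ preserves the law of the ring. It negates $v_P$ and fixes $v_{P'}$ whenever $P'\not\subseteq P$. Hence $\mathbb E[W^\top W]$ is diagonal in this basis.

Indexing coordinates by their position on the ring,

$$\|v\|^2-\|Wv\|^2=\tfrac14\sum_p(v_{p-1}-v_{p+1})^2.$$

For $v=v_P$ with $|P|\ge4$, the two pairs that straddle the junction of $C_1$ and $C_2$ contribute $2$. For $|P|=2$, the right side equals $1$. In both cases it is at least $(2/n)\|v_P\|^2$. ∎

## 8. Conclusion

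When nodes know only their degree before broadcasting, accurate averaging in dynamic networks needs more communication than in static ones, whatever the algorithm. For churn $k\le n$, the worst-case factor is $\Omega(\log(k+2))$, and this is exact for sufficiently long messages and vectors. A constant number of additional bits about the current graph does not remove the factor. Knowing the current neighbors does remove it in the same long-vector regime. It remains open whether the overhead $O(\log(k+2))$ can be achieved for every $k$ with an additive term polynomial in $n$.
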